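# The Preventability of Stealth Attacks: Every ReLU Network Has a Tamper-Evident Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stealth attack alters a neural network so that its responses on the owner's validation set are preserved while its response to a trigger changes. A single neuron can achieve this against exponentially large secret validation sets, and trained networks often have neurons to spare for the purpose. We prove that the owner can always prevent attacks on the weights by changing how the network is implemented. Every ReLU network of width $n$ with $L$ hidden layers can be converted efficiently into a fully connected ReLU network of width $2n+L+3$ with $L+1$ hidden layers. The new network has $2n+L+3$ additional test inputs and no additional outputs, and it computes exactly the original function when the test inputs are zero. A secret validation set with $O(1)$ points per neuron, checked at an inverse-polynomial tolerance, detects with probability $0.99$ any reassignment of the weights that changes the output anywhere by more than a polynomial multiple of that tolerance. A set of polynomial size detects all such reassignments at once and may be published. The attacker may alter every weight, use arbitrarily large values and have unlimited computing power. The degrees of the polynomials do not depend on the depth.

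*Keywords*: stealth attacks, backdoor attacks, model integrity, identifiability, inverse stability

## 1 Introduction

The simplest way to check that a deployed network is intact is to compare its outputs with stored values. Tyukin, Higham, Bastounis, Woldegeorgis and Gorban [1], building on [2], showed how weak this check can be. If the latent space satisfies a reachability condition, one extra neuron can respond to a trigger while remaining silent on a secret validation set whose size is exponential in the latent dimension. In their experiments the attacker usually did not even need to add this neuron, since an existing one could be overwritten. They proposed pruning and narrower layers as countermeasures, without guarantees, along with hashing, which requires trusted access to the weights.

This leaves a basic question. *Given any trained network, can its owner deploy it so that a modest number of input–output checks exposes every harmful change to its weights?* We show that the answer is yes.

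Section 2 states the problem and reviews earlier work. Section 3 contains the results.

Algorithm 1 and Theorem 1 concern deep networks whose layers are reachable in a quantitative sense. Any network of the same architecture that nearly reproduces a small validation set must have nearly the same weights, up to permutation and scaling. Nothing is assumed about the second network, and errors do not compound from layer to layer. Reachability, which serves the attacker in [1], serves the owner once the architecture is fixed.

Algorithm 2 and Theorem 2 give the main result. *Every* ReLU network, however redundant or ill-conditioned, has an exactly equivalent implementation that satisfies these conditions with polynomial constants. No data or retraining is needed.

Theorem 3 treats the remaining attack pattern of [1], in which one neuron is added. Section 4 discusses implications and limitations. Proofs are in the Appendix.

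## 2 Tamper-evident networks

### 2.1 General framework

An Owner holds a trained network $\mathcal F$. The Owner deploys an implementation $\mathcal G$ of it and records the outputs of $\mathcal G$ on a validation set $\mathcal V$. An Attacker who knows $\mathcal G$ then replaces its weights and biases by arbitrary real numbers. This models, for example, a device with a fixed computational graph whose parameter memory the Owner cannot read back reliably.

Write $\sigma(s)=\max\{s,0\}$, applied componentwise. A ReLU network with $H$ hidden layers and architecture $(m_0,\dots,m_{H+1})$ has pre-activations
$$z_1(u)=W_1u+b_1,\qquad z_{l+1}(u)=W_{l+1}\sigma(z_l(u))+b_{l+1}\in\mathbb R^{m_{l+1}},$$
and output $\mathcal G(u)=z_{H+1}(u)$. Inputs lie in $\mathcal U=[-1,1]^{m_0}$. A neuron is *active* when its pre-activation is positive. We may permute the neurons of a hidden layer, or *rescale* a neuron, without changing the output. Rescaling multiplies its incoming weights and bias by some $\lambda>0$ and divides its outgoing weights by $\lambda$.

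Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\|f\|_{\mathcal U}=\sup_{u\in\mathcal U}\|f(u)\|$. The standard basis vectors are $e_v$, the all-ones vector is $\mathbf 1$, and vector inequalities are componentwise.

### 2.2 Formal statement of the problem

Following [1], a map $\mathcal G_a$ is a successful *$\varepsilon$-$\Delta$ stealth attack* on $\mathcal G$ if
$$\|\mathcal G_a(u)-\mathcal G(u)\|\le\varepsilon\ \text{ for all }u\in\mathcal V,\qquad \|\mathcal G_a(u')-\mathcal G(u')\|\ge\Delta\ \text{ for some }u'\in\mathcal U .$$
We call the attack *in-place* if $\mathcal G_a$ is a ReLU network with the architecture of $\mathcal G$. The one neuron attack of [1, Scenario 2] is a special case.

**Problem 1 (Tamper-evident implementation).** Given $\mathcal F$, construct a network $\mathcal G$ of comparable size that computes $\mathcal F$, and a small set $\mathcal V\subset\mathcal U$, such that no in-place $\varepsilon$-$\Delta$ stealth attack exists. The ratio $\Delta/\varepsilon$ should be polynomial in the size of the network.

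### 2.3 Related work

*Attacks on weights and integrity tests.* Direct editing of parameters has been used against image classifiers [3] and language models [4, 5]. Fingerprinting methods [6, 7] select inputs that are sensitive to weight changes. They are supported by experiments, and do not rule out an attack designed to pass them.

*Testable circuits and certificates.* The closest result in spirit is due to Baig et al. [8], who compile Boolean circuits into circuits with extra input and output pins in which tampering with wires can be detected. Test pins are a standard idea in that field. In our setting the tampering is continuous and unbounded, it can reconnect whole layers, and the tests are approximate.

The safe winnowing lemma of Aaronson and Drucker [9] applies to any function class of small covering number. It finds a member that is close to a given function on a sample and is robustly determined by a few more values. This covers networks with bounded weights, but it gives no efficient construction, and the selected network may differ arbitrarily from the original away from the sample.

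*Identifiability and stability.* Conditions under which a deep ReLU network is determined by its values on a set with non-empty interior appear in [10–13]. Grillo and Montúfar [14] obtain an open set of identifiable parameters in every architecture with input and hidden widths at least two. Stock and Gribonval [15] prove local identifiability from finite sets. Global identifiability from finite sets, and inverse stability for deep ReLU networks, are raised as open directions in [12].

For tanh networks, Grohs and Trödler [16] prove stable sampling on compact sets of regular parameters, with a constant obtained by compactness. For ReLU networks, uniform recovery needs exponentially many samples in the worst case [17]. We know of no earlier finite-sample stability bound for deep ReLU networks that is polynomial in width and depth and holds against all competing weights, or of a way to give an arbitrary network this property.

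*Ideas used below.* An inactive neuron in a non-expanding layer creates a direction along which the network is constant; this observation underlies lower bounds on width such as [18]. Reading a neuron from the change of slope across its boundary is the basis of [11]. We also use Halmos's orthogonal dilation of a contraction [19].

## 3 New defence algorithms

### 3.1 Validation of networks with reachable layers

Let $Z_l$ be the affine map obtained from $z_l$ by deleting every $\sigma$. Its linear part is $A_l=W_l\cdots W_1$. Call an input $u$ *$l$-open* if $\|u\|\le\frac12$ and $Z_j(u)\ge\mathbf 1$ for all $j<l$. These inputs form a convex set on which $z_l=Z_l$.

Fix a number $K\ge\max\{100,\,m_0,\,H+1\}$.

**Definition 1 (Exposed points).** Let $1\le l\le H$ and $p=Re_w\in\mathbb R^{m_l}$, where $R=0$ or $R\ge1$. Suppose that all later hidden pre-activations have modulus at least $1$ whenever the pre-activation vector $z$ of layer $l$ satisfies $\|z-p\|\le1$. Their signs are then constant on this cube, so the output there has the form
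$$\text{const}+\sum_{v=1}^{m_l}\gamma_v\,\sigma(z_v).\tag{1}$$
We call $p$ *exposed* if, in addition, $\|\gamma_v\|\ge1/K$ for every $v$.

**Assumption 1.**

1. *(Conditioning.)* For $1\le l\le H+1$ there is an invertible matrix $J_l$ with $A_lJ_l=[\,I\ \ 0\,]$. The quantities $\|J_l\|$, $\|J_l^{-1}\|$, $\|W_l\|$, $\|z_l\|_{\mathcal U}$ and $\|Z_l\|_{\mathcal U}$ are at most $K$. The maps $z_j\mapsto z_l$, $j\le l$, are $K$-Lipschitz on $\mathbb R^{m_j}$.
2. *(Kernel.)* $W_{l+1}\mathbf 1=0$ for $1\le l\le H$.
3. *(Reachability.)* For $1\le l\le H$ there is a simplex $\Sigma_l=\operatorname{conv}\{0,R_1e_1,\dots,R_{m_l}e_{m_l}\}$ whose vertices are exposed and are images under $Z_l$ of $l$-open inputs.
4. *(Nesting.)* $\Sigma_l$ contains a cube $\{z:\|z-q_l\|\le1\}$. If $l<H$, then $W_{l+1}q_l+b_{l+1}$ is exposed.

By convexity, every $p\in\Sigma_l$ equals $Z_l(u_l(p))$ for some $l$-open input $u_l(p)$. Since $q_l\pm\mathbf 1\in\Sigma_l$, we have $q_l\ge\mathbf 1$ and $[0,2]^{m_l}\subset\Sigma_l$. Define
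$$\mathcal B_l(u,r)=u+J_l[-r,r]^{m_0},\qquad p_v=\tfrac12(\mathbf 1-e_v),\qquad r_1=K^{-4},\qquad r_2=K^{-13}.$$

> **Algorithm 1. Validation set**
>
> *Input:* a network $\mathcal G$, the data in Assumption 1, and an integer $M$.
>
> 1. Form the *central boxes* $\mathcal C_1=\mathcal B_1(u_1(0),r_1)$ and $\mathcal C_{l+1}=\mathcal B_{l+1}(u_l(q_l),r_1)$ for $1\le l\le H$.
> 2. For each vertex $p$ of each $\Sigma_l$, form the *vertex box* $\mathcal B_l(u_l(p),r_2)$.
> 3. For each neuron $v$ of each hidden layer $l$, form the *facet box* $\mathcal B_l(u_l(p_v),r_2)$ and the two *side boxes* $\mathcal B_l(u_l(p_v)\pm2r_1J_le_v,\,r_1)$.
> 4. Draw $M$ independent uniform points from every box.
>
> *Output:* the set $\mathcal V$ of these points.

All boxes lie in $\mathcal U$. If $\mathcal G$ has $N$ hidden neurons, there are $4N+2H+1\le7N$ boxes.

**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 1 and have $P$ parameters. Let $\mathcal G_a$ denote any network of the same architecture, and let $0\le\varepsilon\le K^{-25}$.*

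*(a) If $\|\mathcal G_a-\mathcal G\|\le\varepsilon$ on at least $7/8$ of the volume of every box, then*
$$\|\mathcal G_a-\mathcal G\|_{\mathcal U}\le K^{17}\varepsilon .$$
*After permuting and rescaling hidden neurons, every weight and bias of $\mathcal G_a$ is within $K^{14}\varepsilon$ of its counterpart in $\mathcal G$.*

*(b) (Secret validation.) Let $\Delta>K^{17}\varepsilon$. If $\mathcal G_a$ is chosen independently of $\mathcal V$, it is a successful $\varepsilon$-$\Delta$ stealth attack with probability at most $(7/8)^M$.*

*(c) (Public validation.) There is an absolute constant $C_0$ with the following property. If $M\ge C_0(PH\log P+\log(1/\eta))$, then with probability at least $1-\eta$ the inequality*
$$\|\mathcal G_a-\mathcal G\|_{\mathcal U}\le K^{17}\max_{u\in\mathcal V}\|\mathcal G_a(u)-\mathcal G(u)\|\tag{2}$$
*holds simultaneously for all $\mathcal G_a$ for which the maximum is at most $K^{-25}$.*

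**Remark 1 (Mechanism).** Near an exposed point, the output is not constant along any direction in layer $l$. No neuron in layer $l$ of $\mathcal G_a$ can therefore be switched off there, and by convexity none is switched off inside $\Sigma_l$. The next layer is narrower, so it discards some directions, and the central box forces $\mathbf 1$ to be among them. This direction crosses every coordinate facet of $\Sigma_l$. The bends of $\mathcal G$ at these facets cannot be produced by later layers, so they occupy all $m_l$ neurons of layer $l$. None remains for a trigger.

**Remark 2 (Unmodified networks).** Suppose that every $z_l$ maps $\mathbb R^{m_0}$ onto $\mathbb R^{m_l}$, which is the strongest form of the input reachability in [1]. Suppose also that, in each hidden layer, the origin and arbitrarily distant points on each positive axis give non-zero later pre-activations and non-zero $\gamma_v$. Then Assumption 1 holds for some $K$ after rescaling.

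Indeed, solving $W_{l+1}w=-W_{l+1}\mathbf 1$ with $w\ge0$ gives a positive kernel vector, which rescaling turns into $\mathbf 1$. Adding multiples of it shows that every point is reached with all earlier neurons active. Take for $q_l$ a positive preimage of the origin, and take $\Sigma_l$ large. Magnifying the hidden layers and rescaling the input provides the margins.

### 3.2 Tamper-evident implementation of an arbitrary network

Let $\mathcal F$ be a ReLU network on $[-1,1]^d$ with $L\ge1$ hidden layers of width $n$ and $n'\le n$ outputs. Narrower layers are padded with zeros. Denote its weights and biases by $V_l$ and $\alpha_l$. We normalise them so that $\|V_l\|_2\le1$ and $\|\alpha_l\|_2\le1$; Remark 3 shows that this loses no generality. Put
$$H=L+1,\qquad k=2n+L+3,\qquad D=d+n+L .$$

Hidden layer $l$ of the new network carries a scalar *shift* $t$ and a vector
$$\xi=(h,\,y,\,s,\,c_{l+1},\dots,c_H).$$
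The *data block* $h$ lies in $\mathbb R^{2n}$, or in $\mathbb R^{n'}$ when $l=H$. The other entries are scalars. The *control* $c_j$ sets the shift in layer $j$. The *probe* $y$ reports on the other neurons, and the *switch* $s$ silences the probe in normal operation.

The pre-activation vector of the layer is $z_l=(\xi+t\mathbf 1,\,t)$. We call $(\xi,t)$ its *coordinates* and its last neuron the *reference*. The next layer reads only the differences
$$\hat\xi=\sigma(\xi+t\mathbf 1)-\sigma(t)\mathbf 1.\tag{3}$$
Thus $\hat\xi=\sigma(\xi)$ when $t=0$, whereas $\hat\xi=\xi$ when $t$ is large enough to make the whole layer active.

We use the following constants, all polynomially bounded in $D$:
$$\mu=d+L+1,\qquad \beta^*=3n\mu,\qquad \Omega=3nH,\qquad R=4k\beta^*,\qquad X=2n(R+1)+H\beta^*,$$
$$Y=H\big(2nX+(\Omega H+2)(R+1)\big),\qquad B=3Y,\qquad s^*=n\mu+\Omega LB .$$
Finally, $\Gamma$ is a sufficiently large fixed power of $D$.

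> **Algorithm 2. Tamper-evident implementation**
>
> *Input:* a normalised network $\mathcal F$.
>
> 1. For $2\le l\le L$ set
> $$Q_l=\begin{pmatrix}V_l&(I-V_lV_l^{\mathsf T})^{1/2}\\(I-V_l^{\mathsf T}V_l)^{1/2}&-V_l^{\mathsf T}\end{pmatrix},\qquad \beta_l=\begin{pmatrix}\alpha_l\\-\mu\mathbf 1\end{pmatrix}.$$
> Set $Q_H=[\,V_H\ \ (I-V_HV_H^{\mathsf T})^{1/2}\ \ 0\,]\in\mathbb R^{n'\times2n}$ and $\beta_H=\alpha_H+\mu\mathbf 1$.
> 2. Set $\delta_H=e_1\in\mathbb R^{n'}$. For $l=L,\dots,1$, let $\omega_l\in\{\pm1\}^{2n}$ be the sign vector of $Q_{l+1}^{\mathsf T}\delta_{l+1}$, with $+1$ at zeros, and set $\delta_l=Q_{l+1}^{\mathsf T}\delta_{l+1}+\omega_l$.
> 3. The input is $u=(x,\pi)\in[-1,1]^d\times[-1,1]^k$. The coordinates of layer $1$ are $\Gamma\pi$ plus the vector with
> $$h=(V_1x+\alpha_1,\,0),\qquad y=0,\qquad s=s^*,\qquad c_j=B,\qquad t=0 .$$
> 4. For $1\le l\le L$, the coordinates of layer $l+1$ are
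> $$\begin{aligned}h^+&=Q_{l+1}\hat h+\beta_{l+1},& y^+&=\hat y+\langle\omega_l,\hat h\rangle-\hat s+\Omega\textstyle\sum_{j>l}\hat c_j,\\ s^+&=\hat s,\qquad c_j^+=\hat c_j\ \ (j>l+1),& t^+&=B-\hat c_{l+1}.\end{aligned}\tag{4}$$
> 5. The output, read from layer $H$, is $\hat h+(\hat y-\hat s+s^*-\mu)\mathbf 1$.
>
> *Output:* the network $\mathcal G$ so defined.

Each $Q_l$ has orthonormal rows, and $\|\beta_l\|_2\le\beta^*-1$. We regard $\mathcal G$ as an ordinary fully connected network. The Attacker may change all its entries, including the zero ones and those of the controls and probe.

**Theorem 2.** *There is an absolute constant $C$ such that, for every normalised $\mathcal F$, Algorithm 2 returns a ReLU network $\mathcal G$ with $d+k$ inputs, $L+1$ hidden layers of width at most $k$, and $n'$ outputs, for which:*

*(a) $\mathcal G(x,0)=\mathcal F(x)$ for all $x\in[-1,1]^d$;*

*(b) Assumption 1 holds with $K=D^C$.*

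*The network and its boxes can be computed with polynomially many arithmetic operations and singular value decompositions. Consequently, whenever $\varepsilon\le D^{-25C}$ and $\Delta>D^{17C}\varepsilon$:*

- *a secret validation set of at most $7kHM$ points defeats any in-place $\varepsilon$-$\Delta$ stealth attack with probability at least $1-(7/8)^M$;*
- *with high probability, a validation set of size polynomial in $D$ admits no such attack at all.*

For example, $M=35$ gives detection probability above $0.99$.

**Remark 3 (Scale and precision).** For a general network, let $\lambda_l=\max\{1,\|V_l\|_2,\|\alpha_l\|_2\}$. Dividing $V_l$ by $\lambda_l$ and $\alpha_l$ by $\lambda_1\cdots\lambda_l$ gives a normalised network for $\mathcal F/\Lambda$, where $\Lambda=\prod_l\lambda_l$. Apply Theorem 2 and multiply the output by $\Lambda$. The admissible tolerance becomes $\Lambda D^{-25C}$, and the ratio $\Delta/\varepsilon$ is unchanged. This ratio therefore does not depend on the weights of $\mathcal F$.

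In the normalised case, all weights, signals and Lipschitz constants of $\mathcal G$ are polynomially bounded. An honest implementation with $O(\log(D/\varepsilon))$-bit arithmetic therefore passes validation.

When the input dimension is large, directions that $\mathcal F$ ignores can replace the test inputs.

**Corollary 1.** *If $d\ge3n+L+3$, then for every $\eta\in(0,1]$ there is a network with the original $d$ inputs and the hidden widths of Theorem 2 that is within $\eta$ of $\mathcal F$ on $[-1,1]^d$. It has the same guarantees for triggers in $[-1,1]^d$, with constants independent of $\eta$. Its validation inputs have norm at most $D^{O(1)}/\eta$.*

### 3.3 Attacks that add neurons

Scenarios 1 and 3 of [1] keep the existing weights and add to an output the term
$$\mathfrak A(u)=\lambda\, g\big(\langle w,\sigma(z_l(u))\rangle-b\big),\tag{5}$$
where $g$ is a ReLU or a sigmoid. The same implementation protects normal operation from these attacks.

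**Theorem 3.** *For the network of Theorem 2, there are at most $(k+1)H$ explicit inputs in $\mathcal U$ with the following property. Let $\mathfrak A$ have the form (5), with $1\le l\le H$ and $g$ non-negative and non-decreasing. If $|\mathfrak A|\le\varepsilon$ at these inputs, then $|\mathfrak A(x,0)|\le\varepsilon$ for all $x\in[-1,1]^d$.*

This is consistent with [1]: triggers may still exist, but only with $\pi\ne0$.

**Remark 4 (The architecture must be constrained).** Three added neurons connected to the output can compute
$$\frac{\Delta}{\rho}\big(\sigma(x_1-\tau+\rho)-2\sigma(x_1-\tau)+\sigma(x_1-\tau-\rho)\big).$$
This equals $\Delta$ when $x_1=\tau$. For $\tau$ uniform in $[-1,1]$, it vanishes on any given $\mathcal V$ with probability at least $1-\rho|\mathcal V|$. No implementation can therefore resist an Attacker who may enlarge the network freely.

## 4 Conclusions

In-place stealth attacks exploit the way a function is implemented, and every ReLU network has an implementation that excludes them. The analysis suggests two design principles.

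*Observability in place of pruning.* A neuron that is useless for the task need not be removed. It is enough to make it indispensable on some inputs that the Owner can test. Our construction makes the network wider in order to achieve this.

*Reachability for the Owner.* The ability to steer hidden layers lets the Attacker in [1] find triggers. The same ability lets the Owner account for every neuron with a constant number of queries each.

The results have limits. The Owner must observe real-valued outputs rather than class labels, and validation inputs are treated as real vectors. The exponents are large and have not been optimised, and we report no experiments. Sparsity and convolutional structure are not preserved. Test queries are easy to recognise, so a provider who can redirect them to a second model, as studied in [20], falls under Remark 4. It remains open whether a bounded number of test inputs suffices when the width greatly exceeds the input dimension, and whether the secret validation set can have size independent of the width.

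## A Appendix. Proofs of theorems

### A.1 Proof of Theorem 1

A function on a box is *constant along $\nu$* if it takes equal values at any two points of the box whose difference is a multiple of $\nu$.

**Lemma 1.** *Let $m\le K$ and $G(\zeta)=\mathrm{const}+\Psi\zeta+\sum_v\gamma_v\sigma(\zeta_v)$ on $[-r,r]^m$, with $\Psi$ linear. Suppose that $G'$ is constant along $\nu$ and that $\|G'-G\|\le\varepsilon$ on at least $7/8$ of the cube. Then $\|\Psi\nu\|$ and every $\|\gamma_v\||\nu_v|$ are at most $K^3\varepsilon\|\nu\|/r$.*

*Proof.* Let $\|\nu\|=1$ and $\tau=r/(8m)$, and let $\zeta$ be uniform in the cube. The step from $\zeta$ to $\zeta+\tau\nu$ leaves the cube with probability at most $1/16$. It changes the sign of some coordinate with probability at most $1/16$. Each endpoint lies in the exceptional set with probability at most $1/8$. Outside these events, $G(\zeta+\tau\nu)-G(\zeta)$ has norm at most $2\varepsilon$ and equals $\tau E(\zeta)$, where
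$$E(\zeta)=\Psi\nu+\sum_{v:\,\zeta_v>0}\gamma_v\nu_v .$$
Hence $\|E\|\le2\varepsilon/\tau$ on at least $5/8$ of the cube. This set meets its own reflection in $\{\zeta_v=0\}$, so $\|\gamma_v\||\nu_v|\le4\varepsilon/\tau$. It follows that $\|\Psi\nu\|\le(4m+2)\varepsilon/\tau\le48m^2\varepsilon/r$. Both bounds are at most $K^3\varepsilon/r$. $\square$

Assume the hypothesis of (a), and mark quantities belonging to $\mathcal G_a$ with a tilde. Permuting or rescaling layer $l$ of $\mathcal G_a$ affects $\tilde Z_l$ but no other $\tilde Z_j$.

Let $S_l$ consist of the first $m_l$ columns of $J_l$. Then $A_lS_l=I$ and $\|A_l\|,\|S_l\|\le K$. Every box lies within $3K^{-3}$ of the open input used to define it, so each $Z_j$ stays within $0.01$ of its value at that input. In particular, $Z_j\ge0.99\cdot\mathbf 1$ on the boxes $\mathcal B_l$ for $j<l$.

Parametrise a box $\mathcal B_l(u,r)$ as $u+J_l\zeta$. Then $Z_l=Z_l(u)+(\zeta_1,\dots,\zeta_{m_l})$. An input direction $\nu$ becomes $J_l^{-1}\nu$, whose first $m_l$ entries are $A_l\nu$. Lemma 1 has three consequences.

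First, if $\mathcal G_a$ is constant along $\nu$ on a central or vertex box $\mathcal B_l(u,r)$, then
$$\|A_l\nu\|\le K^4\varepsilon\,\|J_l^{-1}\nu\|/r.\tag{6}$$
For $l\le H$ this follows from (1): the term with index $w$ is the linear part if $R\ge1$, and the other terms are $\gamma_v\sigma(\zeta_v)$. For $l=H+1$ the output is affine with $\Psi=[\,I\ \ 0\,]$.

Second, on the facet box of neuron $v$, formula (1) at the origin shows that $\mathcal G$ is an affine map plus $\gamma_v\sigma(\zeta_v)$. If $\mathcal G_a$ is constant along $\nu$ there, then
$$|(A_l\nu)_v|\le K^4\varepsilon\,\|J_l^{-1}\nu\|/r_2.\tag{7}$$

Third, if an affine map $\phi$ satisfies $\|\phi\|\le\varepsilon$ on $7/8$ of a box of radius $r_1$, then
$$\|\phi\|_{\mathcal U}\le K^9\varepsilon.\tag{8}$$
Indeed, Lemma 1 with $G'=0$ bounds its linear part in the variable $\zeta$ by $K^7\varepsilon$, and $\mathcal U$ has diameter at most $2K$ in that variable.

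*Part 1. Discarded directions.* Let $l\le H+1$, and suppose that all neurons of $\mathcal G_a$ in layers before $l$ are active on $\mathcal C_l$. We claim that $T_l=\tilde A_lS_l$ is invertible and that $\bar A_l=T_l^{-1}\tilde A_l$ satisfies
$$\|\bar A_l-A_l\|\le K^{12}\varepsilon.\tag{9}$$

On $\mathcal C_l$, the map $\mathcal G_a$ is constant along each $\nu\in\ker\tilde A_l$. By (6), such $\nu$ satisfy $\|A_l\nu\|\le\kappa\|\nu\|$, where $\kappa=K^9\varepsilon$. If $T_l\zeta=0$, then $\|\zeta\|=\|A_lS_l\zeta\|\le\kappa K\|\zeta\|$, so $\zeta=0$. Thus $T_l$ is invertible.

For any $u$, the vector $u-S_l\bar A_lu$ lies in $\ker\tilde A_l$, and its image under $A_l$ is $(A_l-\bar A_l)u$. Therefore
$$\|A_l-\bar A_l\|\le\kappa(1+K\|\bar A_l\|)\le\kappa\big(1+K^2+K\|A_l-\bar A_l\|\big),$$
which gives (9).

In Parts 2 and 3 we prove by induction on $l\le H$ that, after permuting and rescaling,
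$$\|\tilde Z_l-Z_l\|_{\mathcal U}\le K^{-11}.\tag{10}$$
Assume this for all layers before $l$. Those layers of $\mathcal G_a$ are then active on all the boxes $\mathcal B_j$ with $j\ge l$. This is the only use of the induction hypothesis, which is why errors do not accumulate.

*Part 2. No neuron is switched off inside the simplex.* Part 1 applies to layer $l$. Rescale its neurons so that each row of $T_l$ has $\ell_1$ norm one; this leaves $\bar A_l$ unchanged. Define the affine map
$$f(z)=T_l\big(z-Z_l(0)\big)+\tilde Z_l(0).$$
Since $\tilde Z_l(u)-f(Z_l(u))=T_l(\bar A_l-A_l)u$, we have
$$\|\tilde Z_l-f\circ Z_l\|_{\mathcal U}\le K^{12}\varepsilon\le r_2.\tag{11}$$
On the vertex or facet box associated with a point $p$, it follows that $\|\tilde Z_l-f(p)\|\le2r_2$.

Suppose that $f_i(p)<-2r_2$ at a vertex $p$ of $\Sigma_l$. Neuron $i$ of $\mathcal G_a$ is then inactive throughout the vertex box. The direction $\nu=S_lT_l^{-1}e_i$ satisfies $\tilde A_l\nu=e_i$, so $\mathcal G_a$ is constant along $\nu$ there. But $\|A_l\nu\|=\|J_l^{-1}\nu\|\ne0$, so (6) gives $1\le K^4\varepsilon/r_2\le K^{-8}$, a contradiction. By convexity,
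$$f_i\ge-2r_2\quad\text{on }\Sigma_l,\ \text{for every } i.\tag{12}$$

*Part 3. Each facet occupies a neuron.* Apply (12) on the unit cube about $q_l$. Since the rows of $T_l$ have $\ell_1$ norm one, $f_i(q_l)\ge1-2r_2$. By (11), layer $l$ of $\mathcal G_a$ is active on $\mathcal C_{l+1}$. Hence Part 1 also applies to layer $l+1$.

Put $\nu_0=S_l\mathbf 1$. Then $A_l\nu_0=\mathbf 1$ and $A_{l+1}\nu_0=W_{l+1}\mathbf 1=0$. The vector
$$\nu=\nu_0-S_{l+1}\bar A_{l+1}\nu_0$$
lies in $\ker\tilde A_{l+1}$, and (9) gives $\|\nu-\nu_0\|\le K^{14}\varepsilon$. Thus $A_l\nu\ge\frac12\mathbf 1$ and $\|J_l^{-1}\nu\|\le2$.

Fix $v$. If $f_i(p_v)>2r_2$ for every $i$, then layer $l$ of $\mathcal G_a$ is active on the facet box, so $\mathcal G_a$ is constant along $\nu$ there. This contradicts (7). Together with (12), this shows that some $i=i(v)$ has $|f_i(p_v)|\le2r_2$.

Let $a$ be row $i$ of $T_l$. The minimum of $f_i$ on $\{z\in[0,1]^{m_l}:z_v=0\}\subset\Sigma_l$ is $f_i(p_v)-\frac12\sum_{w\ne v}|a_w|$. By (12),
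$$\sum_{w\ne v}|a_w|\le8r_2,\qquad\text{and so}\qquad|a_v|\ge1-8r_2 .$$
Applying (12) at $p_v+e_v$ gives $a_v\ge-4r_2$, so $a_v$ is positive. Therefore $\|a-e_v\|_1\le16r_2$.

In particular, $v\mapsto i(v)$ is injective, and we relabel the neurons so that $i(v)=v$. From
$$f_v(z)-z_v=f_v(p_v)+\langle a-e_v,\,z-p_v\rangle$$
and (11), we obtain $\|\tilde Z_l-Z_l\|_{\mathcal U}\le3r_2+16r_2(K+1)\le K^{-11}$. This proves (10).

Both networks now have all hidden neurons active on $\mathcal C_{H+1}$. By (8),
$$\|\tilde Z_{H+1}-Z_{H+1}\|_{\mathcal U}\le K^9\varepsilon.\tag{13}$$

*Part 4. From the affine maps to the network.* Suppose that $\|\tilde Z_l-Z_l\|_{\mathcal U}\le\delta\le K^{-6}$ for all $l\le H+1$. We claim that
$$\|\tilde W_l-W_l\|\le3K^2\delta,\qquad\|\tilde b_l-b_l\|\le4K^3\delta,\qquad\|\tilde z_l-z_l\|_{\mathcal U}\le K^6\delta.\tag{14}$$

The hypothesis gives $\|\tilde A_l-A_l\|\le\delta$ and settles the case $l=1$. For later layers,
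$$\tilde W_{l+1}-W_{l+1}=\big(\tilde A_{l+1}-A_{l+1}-\tilde W_{l+1}(\tilde A_l-A_l)\big)S_l .$$
Its norm is at most $K\delta(1+K+\|\tilde W_{l+1}-W_{l+1}\|)$, which proves the first bound. The second follows from $b_{l+1}=Z_{l+1}(0)-W_{l+1}Z_l(0)$ and its counterpart for $\mathcal G_a$.

For the third bound, use induction on $l$, so that $\|\tilde z_j\|_{\mathcal U}\le2K$ for $j<l$. Replace the layers of $\mathcal G$ by those of $\mathcal G_a$ one at a time, starting at the input. Replacing layer $j$ changes its pre-activation by at most $3K^2\delta\cdot2K+4K^3\delta=10K^3\delta$. The remaining layers belong to $\mathcal G$ and amplify this by at most $K$. There are at most $K$ replacements, so the total change is at most $10K^5\delta\le K^6\delta$.

*Part 5. A bound linear in $\varepsilon$.* By (10), (13) and (14), all pre-activations of the two networks differ by at most $K^{-5}$ on $\mathcal U$. On the two side boxes of neuron $v$ in layer $l$, every hidden pre-activation of $\mathcal G$ has modulus at least $r_1=K^{-4}$. The two networks therefore have the same activation pattern on each side box. The patterns on the two boxes differ only at neuron $v$.

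The two affine pieces of $\mathcal G$ on these boxes differ by $\gamma_vZ_{l,v}$. Those of $\mathcal G_a$ differ by $\tilde\gamma_v\tilde Z_{l,v}$ for some vector $\tilde\gamma_v$. Applying (8) on both boxes gives
$$\|\tilde\gamma_v\tilde Z_{l,v}-\gamma_vZ_{l,v}\|_{\mathcal U}\le2K^9\varepsilon .$$
Choose an output coordinate in which $\gamma_v$ has modulus at least $1/K$, and divide by that entry. We obtain a number $\lambda$ with
$$\|\lambda\tilde Z_{l,v}-Z_{l,v}\|_{\mathcal U}\le2K^{10}\varepsilon .$$
At $u_l(q_l)$ we have $Z_{l,v}\ge1$ and $\tilde Z_{l,v}>0$, so $\lambda>0$. Rescale each neuron by its $\lambda$. Then (14) applies with $\delta=2K^{10}\varepsilon$, which proves (a).

*Part 6. Sampling.* If $\|\mathcal G_a-\mathcal G\|_{\mathcal U}>K^{17}\varepsilon$, then by (a) the set
$$\{u:\|\mathcal G_a(u)-\mathcal G(u)\|>\varepsilon\}\tag{15}$$
occupies more than $1/8$ of some box. This proves (b).

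For (c), observe that (15) is the set where
$$\sum_i\big[\sigma(\mathcal G_{a,i}-\mathcal G_i-\varepsilon)+\sigma(\mathcal G_i-\mathcal G_{a,i}-\varepsilon)\big]$$
is positive. This expression is a ReLU network of fixed architecture with $O(P)$ parameters and $H+2$ layers. We use two standard results:

- The positivity sets of a ReLU architecture with $P'$ parameters and $H'$ layers have VC dimension $O(P'H'\log P')$ [21].
- For a class of VC dimension $d'$, a sample of $O(d'+\log(1/\eta'))$ independent points meets every member of measure greater than $1/8$, with probability at least $1-\eta'$ [22].

Apply these on each box with $\eta'=\eta/(7N)$, letting both $\mathcal G_a$ and $\varepsilon$ vary. With probability at least $1-\eta$, agreement within $\varepsilon$ on $\mathcal V$ then implies the hypothesis of (a), for all $\mathcal G_a$ and all $\varepsilon\le K^{-25}$. This gives (2). $\square$

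### A.2 Proof of Theorem 2

Here "polynomial" means bounded by a fixed power of $D$. The hidden widths are $2n+L+4-l$ for $l\le L$ and $n'+3$ for $l=H$. By (3), each layer after the first depends only on differences of activations, so Assumption 1(2) holds. We verify the other claims in five steps.

*Step 1: Normal operation.* Let $\pi=0$, and let $a_l$ be the pre-activation vector of layer $l$ of $\mathcal F$. Then $\|a_l\|_2\le\sqrt d+l\le\mu$. We claim that, for $l\le L$,
$$t=0,\qquad\hat h=(\sigma(a_l),0),\qquad\hat y=0,\qquad\hat s=s^*,\qquad\hat c_j=B .$$
This is true in layer $1$. If it holds in layer $l$, then (4) gives $t^+=0$ and $y^+\le n\mu-s^*+\Omega LB=0$. For $l<L$, the first half of $h^+$ is $a_{l+1}$ and the second half is non-positive, so the claim passes to layer $l+1$. For $l=L$, we have $h^+=\mathcal F(x)+\mu\mathbf 1\ge0$. The output is therefore $\mathcal F(x)$, which proves (a).

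*Step 2: Exposed points.* If the output is affine in $\hat\xi$, then by (3) its coefficients are the $\gamma_v$ of the non-reference neurons. The reference neuron has minus their sum.

In layer $H$, the coefficients are $e_i$ for the data block, $\mathbf 1$ for the probe, and $-\mathbf 1$ for both the switch and the reference. All points of the form allowed in Definition 1 are therefore exposed. Let $\Sigma_H$ have all $R_v=R$.

Next, suppose that in some layer $l$,
$$\|\hat h\|,\ |\hat s|,\ |\hat c_j|\le R+1,\qquad\hat y\ge-(R+1).\tag{16}$$
We claim that all later hidden pre-activations are at least $1$. While successive layers are active, the hats in (4) can be dropped. The switch and controls then stay fixed, $\|h\|_2\le X$, and $y$ falls by at most $2nX+(\Omega H+1)(R+1)$ per layer. Every entry of $\xi$ is thus at least $-Y$, whereas $t\ge B-R-1\ge2Y$. The claim follows by induction.

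Under (16), with $l\le L$, the first output is affine in $\hat\xi$ with coefficients
$$\delta_l\ \text{ for }\hat h,\qquad1\ \text{ for }\hat y,\qquad-(H-l+1)\ \text{ for }\hat s,\qquad\Omega(j-l)\ \text{ for }\hat c_j .$$
Every entry of $\delta_l$ has modulus at least $1$, by the choice of $\omega_l$. Also $\|\delta_l\|_2\le H\sqrt{2n}$, so $\|\delta_l\|_1\le2nH$. The sum of all the coefficients is therefore at least $\Omega+1-H-2nH\ge1$.

Condition (16) holds on the unit cubes about the origin, about every $Re_v$, and about every point at distance at least $1$ along the positive probe axis. All these points are exposed.

For $l\le L$, let $e_*$ be the axis of the neuron carrying $c_{l+1}$. On the unit cube about $3Be_*$, we have $|\hat c_{l+1}-3B|\le2$, and the other entries of $\hat\xi$ have modulus at most $1$. Hence $t^+\le2-2B$. Every neuron of layer $l+1$ except the probe has pre-activation at most $2-2B+Y\le-1$. The probe has pre-activation
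$$y^++t^+=B+\hat y+\langle\omega_l,\hat h\rangle-\hat s+(\Omega-1)\hat c_{l+1}+\Omega\sum_{j>l+1}\hat c_j\ \ge\ B-Y\ \ge\ 1.\tag{17}$$
Thus layer $l+1$ satisfies (16), and the first output is a constant plus $y^++t^+$. The coefficients in (17) have modulus at least $1$, and their sum is at least $\Omega-1-2n\ge1$. So $3Be_*$ is exposed.

For $l\le L$, let $\Sigma_l$ have vertices $0$, $3Be_*$, and $Re_v$ on the other axes.

*Step 3: Nesting.* In layer $H$, take $q_H=\mathbf 1$. The unit cube about it lies in $\Sigma_H$ because $R\ge2k$.

For $l\le L$, let $q_l$ have coordinates
$$h=-Q_{l+1}^{\mathsf T}\beta_{l+1},\qquad c_{l+1}=B,\qquad t=\beta^*,$$
with all others zero. Then $q_l\ge\mathbf 1$. The entry of $q_l+\mathbf 1$ on the axis $e_*$ is at most $B+2\beta^*$, and its other entries are at most $2\beta^*$. Since
$$\frac{B+2\beta^*}{3B}+k\,\frac{2\beta^*}{R}\le1,$$
the unit cube about $q_l$ lies in $\Sigma_l$.

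By (4), all coordinates of the image of $q_l$ vanish except $y^+\ge\Omega B-2n\beta^*\ge1$. The image lies on the probe axis and is exposed by Step 2. This proves Assumption 1(4).

*Step 4: Reachability.* We show that every $p\in\mathbb R^{m_l}$ with $\|p\|\le ks^*$ is the image of an $l$-open input. This includes the vertices of $\Sigma_l$.

Start with the coordinates of $p$ in layer $l$. Give each earlier layer the shift $t^*>0$, to be chosen. For $j=l-1,\dots,1$, define the remaining coordinates of layer $j$ by solving (4) without hats:
$$\begin{gathered}h=Q_{j+1}^{\mathsf T}(h^+-\beta_{j+1}),\qquad s=s^+,\qquad c_{j+1}=B-t^+,\qquad c_i=c_i^+\ \ (i>j+1),\\ y=y^+-\langle\omega_j,h\rangle+s-\Omega\sum_{i>j}c_i .\end{gathered}\tag{18}$$

The data blocks and switches have polynomial bounds independent of $t^*$. Each control either has such a bound or equals $B-t^*$. In particular, the controls are bounded above independently of $t^*$, so the probes are bounded below independently of $t^*$.

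A polynomial choice of $t^*$ therefore makes every pre-activation in layers before $l$ at least $1$. A control equal to $B-t^*$ causes no difficulty, since its neuron has pre-activation $B$. Dropping the hats was thus legitimate.

The resulting coordinates of layer $1$ are polynomially bounded, independently of $\Gamma$. They are attained with $x=0$ and $\|\pi\|\le\frac12$ once $\Gamma$ is a sufficiently large power of $D$. This proves Assumption 1(3).

*Step 5: Conditioning.* The change between $z_l$ and its coordinates has norm at most $2$ in both directions. Maps between layers are continuous and piecewise affine, so it is enough to bound their derivatives for every fixed activation pattern.

Let dots denote perturbations, and suppose the initial coordinates are perturbed by at most $1$. By (3), the perturbation of $\hat\xi_v$ is
$$\chi_v\dot\xi_v+(\chi_v-\chi_0)\dot t,\tag{19}$$
where $\chi_v,\chi_0\in\{0,1\}$ record the activity of neuron $v$ and of the reference.

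In layer $l$, put $\dot c_l=-\dot t$ and consider the list $(\dot c_l,\dots,\dot c_H)$. By (4) and (19), entry $j$ of the list in layer $l+1$ belongs to

- $\{\dot c_j,\ \dot c_l\}$ if $\chi_0=1$;
- $\{\dot c_j-\dot c_l,\ 0\}$ if $\chi_0=0$.

In both cases the diameter of the list does not increase. Its largest modulus is at most the larger of the previous largest modulus and the previous diameter. All perturbations of controls and shifts are therefore at most $2$.

It now follows from (19) and (4) that, in each layer, $\|\dot h\|_2$ grows by at most $2\sqrt{2n}$ and $|\dot s|$ by at most $2$. Then $|\dot y|$ grows by at most a polynomial amount per layer. All maps $z_j\mapsto z_l$, including those to the output, have polynomial Lipschitz constants. The matrices $W_l$ have polynomial norms by construction, and the all-active pattern shows that the $A_l$ do too.

The pre-activations at $u=0$ are polynomially bounded by Step 1, which bounds $\|z_l\|_{\mathcal U}$. Each $Z_l$ agrees with $z_l$ at an $l$-open input, which bounds $\|Z_l\|_{\mathcal U}$.

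Finally, run (18) with $B$, $\beta_j$ and $t^*$ replaced by zero, and realise the first-layer coordinates through $\Gamma\pi$. This gives a linear right inverse of $A_l$ of polynomial norm. For $l=H+1$, start in layer $H$ with $h$ equal to the required output and all other coordinates zero. The pseudoinverse $A_l^\dagger$ has the least spectral norm among right inverses, so it too has polynomial norm. Let the columns of $O_l$ be an orthonormal basis of $\ker A_l$. Then
$$J_l=[\,A_l^\dagger\ \ O_l\,],\qquad J_l^{-1}=\begin{pmatrix}A_l\\O_l^{\mathsf T}\end{pmatrix}$$
satisfy Assumption 1(1).

This proves (b). All the required data have been given explicitly, and the remaining assertions follow from Theorem 1. $\square$

### A.3 Proof of Corollary 1

The kernel of $V_1$ has dimension at least $d-n\ge k$. Choose orthonormal coordinates $x\mapsto(x',x'')\in\mathbb R^{d-k}\times\mathbb R^k$ in which $\mathcal F$ does not depend on $x''$. Write $\mathcal F(x)=\mathcal F'(x'/\sqrt d)$. The function $\mathcal F'/\sqrt d$ has a normalised representation, so Theorem 2 and Remark 3 give an implementation $\mathcal G'$ of $\mathcal F'$.

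For $0<\theta\le1$, set
$$\mathcal G(x)=\mathcal G'\big(x'/\sqrt d,\ \theta x''/\sqrt d\big).$$
Since $\mathcal G'$ has a polynomial Lipschitz constant, a choice $\theta=\eta/D^{O(1)}$ gives $\|\mathcal G-\mathcal F\|\le\eta$ on $[-1,1]^d$.

The substitution is linear and invertible, and it maps $[-1,1]^d$ into itself. It can be absorbed into the first layer, so it acts bijectively on networks of this architecture. Pulling back the validation set of $\mathcal G'$ proves the claim. $\square$

### A.4 Proof of Theorem 3

By Step 4 of Section A.2, each of the vectors $0,\ ks^*e_1,\dots,ks^*e_{m_l}$ equals $\sigma(z_l(u))$ for an explicit $u\in\mathcal U$. Take these inputs for every hidden layer $l$.

By Step 1, $\sigma(z_l(x,0))\in[0,s^*]^{m_l}$, and this cube lies in the convex hull of those vectors. The affine function $\langle w,\cdot\rangle-b$ attains its maximum on the hull at a vertex. Since $g$ is non-negative and non-decreasing, so does $|\lambda|\,g(\langle w,\cdot\rangle-b)$. Hence $|\mathfrak A(x,0)|\le\varepsilon$. $\square$
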